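# An Optimal First-Order Module for Bi-Level Programming Beyond Lower-Level Singleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Mu, Yuan, Zeng and Zhang showed that a bi-level program with non-unique lower-level solutions can be approximated by running $K$ steps of an inner first-order module. Their theorem assumes a strongly convex upper level and a continuous solution mapping, and it gives no upper-level rate. We construct a module, Multi-target Descent Aggregation (MDA), that needs neither assumption. For objectives that are smooth and convex in the lower-level variable, its upper- and lower-level errors are both $O(\ln\ln\ln K/K^2)$, uniformly in the upper-level variable. The best previous bound for this class was $O(\ln^2K/K^2)$. We also prove a matching lower bound for all deterministic first-order modules. This closes the logarithmic gap in the oracle complexity of smooth convex simple bi-level optimization, and it shows that the single-level rate $O(1/K^2)$ cannot be attained.

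## 1. Introduction

A Bi-Level Program (BLP) minimizes one objective over the solutions of a second, parameterized problem. We study

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}F(x,y)\quad\text{s.t.}\quad y\in\mathcal S(x)=\arg\min_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $F$ is the Upper-Level (UL) objective and $f$ is the Lower-Level (LL) objective. The Lower-Level Singleton (LLS) condition, that $\mathcal S(x)$ be a single point, is not imposed. Write

$$f^*(x)=\min_{y\in\mathcal Y}f(x,y),\qquad \varphi(x)=\min_{y\in\mathcal S(x)}F(x,y),\qquad \varphi_K(x)=F(x,y_K(x)),\tag{2}$$

where $y_K(x)$ is returned by an inner module after $K$ gradient evaluations.

In the Bi-level Descent Aggregation (BDA) framework of Liu et al. (2020), one minimizes $\varphi_K$ in place of $\varphi$. Their main result (Theorems 1 and 2 there) is that $\inf\varphi_K\to\inf\varphi$ and that minimizers of $\varphi_K$ accumulate at minimizers of $\varphi$. Two quantities control this approximation: the *UL error* $\varphi_K(x)-\varphi(x)$ and the *LL error* $f(x,y_K(x))-f^*(x)$. We show that their optimal joint worst-case rate is

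$$R_K=\frac{\ln\ln\ln K}{K^2}.$$

**Table 1.** Guarantees without LLS when both objectives are smooth and convex in $y$. Simple bi-level methods are applied at each fixed $x$. The symbol $\tilde O$ hides powers of $\ln K$.

| Module | Further conditions | UL error | LL error |
|---|---|---|---|
| Liu et al. (2020) | $F$ strongly convex, $\mathcal S$ continuous | $\to0$ | $O(1/K)$ |
| Liu et al. (2021) | $\mathcal Y$ compact | $\to0$ | $\to0$ uniformly |
| Cao et al. (2024) | $\mathcal Y$ compact | $O(1/K^2)$ | $\tilde O(1/K)$ |
| Samadi et al. (2025), Song et al. (2026) | $F$ strongly convex | $\tilde O(1/K^2)$ | $\tilde O(1/K^2)$ |
| Zhang et al. (2024) | $\mathcal Y$ compact | $O(\ln^2K/K^2)$ | $O(\ln^2K/K^2)$ |
| **MDA (jointly optimal)** | $\mathcal Y$ compact | $O(R_K)$ | $O(R_K)$ |

### 1.1 Related Work

The original BDA module is based on the method of Sabach and Shtern (2017). Liu et al. (2021) later removed the strong convexity of $F$ and the continuity of $\mathcal S$ when $\mathcal Y$ is compact. Qualitative convergence in our setting is thus due to them.

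For fixed $x$, the inner problem is a *simple bi-level* problem. Accelerated cutting-plane methods (Cao et al., 2024) and regularization methods (Samadi et al., 2025; Song et al., 2026) give the rates in Table 1. Root-finding methods make both errors at most $\epsilon$ with $\tilde O(\epsilon^{-1/2})$ operations (Wang et al., 2024; Jiang et al., 2024; Zhang et al., 2024).

The closest work is Zhang et al. (2024). They prove an upper bound of $O(\epsilon^{-1/2}\ln(1/\epsilon))$ oracle calls and a lower bound of $\Omega(\epsilon^{-1/2})$, and they leave the gap open. They also show that zero-respecting methods have no uniform rate for the *absolute* UL error. For this reason the UL error is measured with its sign.

Stationarity of $\varphi$ without LLS is studied, under additional LL regularity, by Chen et al. (2025) and Masiha et al. (2026). We do not address that question.

### 1.2 Our Contributions

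- We construct a module whose two errors are $O(R_K)$ uniformly in $x$ (Theorem 2). It needs no strong convexity, error bound or continuity of $\mathcal S$, and it yields the convergence conclusions of BDA.
- We prove that every deterministic module with a polynomial UL rate has worst-case LL error $\Omega(R_K)$ (Theorem 3).
- Consequently, the dimension-free deterministic oracle complexity of the inner problem is $\Theta\big(\sqrt{\ln\ln\ln(1/\epsilon)/\epsilon}\big)$. This settles the smooth case of the question of Zhang et al. (2024).

## 2. First-Order Modules for BLPs

### 2.1 Solution Strategies with Prescribed Aggregation

The following is assumed throughout.

**Assumption 1.** The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty and compact, and $\mathcal Y$ is convex with diameter at most $D$. The functions $F,f$ are continuous on $\mathcal X\times\mathcal Y$. For each $x$, the functions $F(x,\cdot)$ and $f(x,\cdot)$ are convex on $\mathbb R^m$, and are $L_F$-smooth and $L_f$-smooth respectively. Here $D,L_F,L_f>0$.

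By compactness there is $\kappa\ge1$ such that $\max_{\mathcal Y}F(x,\cdot)-\min_{\mathcal Y}F(x,\cdot)\le\kappa L_FD^2$ for all $x$. A module is given $\mathcal Y,D,L_F,L_f,\kappa$. An *oracle call* returns the values and $y$-gradients of both objectives at one point. We count oracle calls only.

The BDA module, with a projection added, is

$$y_{k+1}=P_{\mathcal Y}\big(y_k-\alpha_ks_u\nabla_yF(x,y_k)-(1-\alpha_k)s_l\nabla_yf(x,y_k)\big),\tag{3}$$

where the step sizes $s_u,s_l$ and the weights $\alpha_k\in(0,1)$ are chosen in advance.

### 2.2 Fundamental Issues and Counter-Example

**Example 1.** Let $\mathcal Y=[0,1]$, $f\equiv0$ and $y_0=1$. Take $F(y)=by$ with $b=\min\{1,(2s_u\sum_{k<K}\alpha_k)^{-1}\}$. Then (3) gives $y_K\ge1/2$, so the UL error is at least $b/2$. The worst-case UL error of (3) is therefore $\Omega(1/K)$ for every choice of weights, and $\Omega(1/\ln K)$ when $\alpha_k=O(1/k)$.

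An accelerated method could balance the two objectives if it knew $\varphi(x)$. Bisection searches for this value, but it pays for a full accelerated run at each trial. MDA instead shares the work among all trial values.

## 3. Multi-Target Descent Aggregation

Fix $x$ and omit it from the notation. After rescaling $y$, $F$ and $f$, we may assume $D=L_F=L_f=1$. Let $y^*$ minimize $F$ over $\mathcal S$, and define

$$E(y)=\max\{F(y)-\varphi,\ f(y)-f^*\}.$$

### 3.1 A Stage-Wise Algorithmic Framework

A *stage* receives $\Delta\in(0,\kappa]$ and $\bar y\in\mathcal Y$ with $E(\bar y)\le\Delta$. It returns a point with $E\le3\Delta/4$.

The stage first computes $\hat f\in[f^*,f^*+\Delta/4]$. This takes $O(1+\Delta^{-1/2})$ calls, because $k$ steps of projected FISTA give an LL error of at most $2/(k+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). With $J=\lceil\log_2(16\kappa/\Delta)\rceil$, it then defines the *targets*

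$$t_j=F(\bar y)-\Delta+2^{j-3}\Delta,\qquad \psi_j(y)=\max\{F(y)-t_j,\ f(y)-\hat f\},\qquad j=1,\dots,J.\tag{4}$$

Since $t_J\ge F(\bar y)+\kappa\ge\varphi$, there is a least index $j^*$ with $t_{j^*}\ge\varphi$. The module does not know $j^*$. Note that $\psi_j$ is nonincreasing in $j$, that $\psi_j(\bar y)\le\Delta$ for all $j$, and that $\psi_j(y^*)\le0$ for $j\ge j^*$.

**Lemma 1.** *If $y'\in\mathcal Y$ and $\psi_{j^*}(y')\le\Delta/4$, then $E((\bar y+y')/2)\le3\Delta/4$.*

The rest of the stage finds such a point $y'$ and returns this midpoint.

MDA starts with one FISTA step on $f$, which gives $E\le\kappa$. It then runs stages with $\Delta=\kappa(3/4)^i$, $i=0,1,\dots$. We let $y_K(x)$ be the last point returned within $K$ calls.

### 3.2 Aggregated Iteration Modules

Set

$$M=\lceil\log_2J\rceil+1,\quad d=\min\Big\{\Big(\frac{\Delta}{\ln M}\Big)^{1/4},\frac1{2M}\Big\},\quad\theta=\min\Big\{1,\frac{\Delta}{4d^2}\Big\},\quad Q=\Big\lceil\frac2{M\theta}\Big\rceil.\tag{5}$$

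Note that $M\ge3$. We say that $y\in\mathcal Y$ *has height $h$ for target $j$* if

$$\psi_j(y)\le\tfrac18\Delta+\tfrac78\Delta e^{-2h/M}.\tag{6}$$

Such a point also has height $h$ for every larger target. The point $\bar y$ has height $0$ for all targets. Height $M$ implies $\psi_j(y)\le\Delta/4$.

Each target $i$ has an *anchor* $z_i$, initially $\bar y$, and a *weight* $w_i$, initially $1$. Write $W_j=\sum_{i\le j}w_i$ and $W=W_J$.

A **step at target $j$ from $y$** forms

$$z=W_j^{-1}\sum_{i\le j}w_iz_i,\qquad p=(1-\theta)y+\theta z,$$

and calls the oracle at $p$. Let

$$\ell(u)=\max\{F(p)+\langle\nabla F(p),u-p\rangle-t_j,\ \ f(p)+\langle\nabla f(p),u-p\rangle-\hat f\}.$$

Put $\mathcal C=\{u\in\mathcal Y:\ell(u)\le0\}$ and $\rho=\operatorname{dist}(\cdot,\mathcal C)$. If $\mathcal C$ is empty, put $\rho\equiv1$ and let $P_{\mathcal C}$ be the identity. There are two cases.

- **Descent step.** If $\rho(z)\le d$, replace $y$ by $(1-\theta)y+\theta P_{\mathcal C}z$.
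- **Cutting step.** Otherwise keep $y$. For each $i\le j$, multiply $w_i$ by $1-Md\,(\rho(z_i)-d/2)_+$, and then replace $z_i$ by $P_{\mathcal C}z_i$.

**Remark 1.** A descent step moves to $p-\theta(z-P_{\mathcal C}z)$. When $P_{\mathcal C}z$ is interior to $\mathcal Y$, the vector $z-P_{\mathcal C}z$ is a nonnegative combination of $\nabla F(p)$ and $\nabla f(p)$. The step thus aggregates the two gradients as in (3), with adaptive coefficients.

### 3.3 Scheduling the Targets

We partition $\{1,\dots,J\}$ into consecutive, possibly empty, intervals $G_0,\dots,G_r$, called *groups*. They carry integer heights $0=h_0<\dots<h_r$. Group $G_i$ stores a point that has height $h_i$ for all its targets. Initially there is one group, which stores $\bar y$.

To **push** a nonempty group, perform steps from its stored point at its least target until $Q$ descent steps have occurred. Then store the new point and raise the height by one. To push an empty group, only raise its height.

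Let $g_i=h_i-h_{i-1}$ be the *gaps*. Call $\lambda\in\{0,1,2,\dots\}^r$ a *depth vector* if between any two equal entries there is a smaller entry. Define

$$\Psi(g)=\min\Big\{\sum_ig_i\lambda_i:\ \lambda\text{ is a depth vector}\Big\},\tag{7}$$

with $\Psi=0$ when $r=0$. Computing a minimizer requires no oracle calls.

As long as $W\ge(2e)^{-M}$, the stage starts a new **round**:

1. Let $W^0$ be the current total weight, and let $\mu$ be the least index with $W_\mu\ge W^0/2$. Let $G_{i_0}$ be the group containing $\mu$. Choose a minimizer $\lambda$ in (7).
2. **Merging round.** If $\lambda_i<\lambda_{i+1}$ for some $i_0<i<r$, push one such $G_i$. If it reaches height $h_{i+1}$, unite it with $G_{i+1}$. The union keeps the point of $G_i$ if $G_i\ne\emptyset$, and the point of $G_{i+1}$ otherwise.
3. **Sweeping round.** If there is no such $i$, split $G_{i_0}$ into its targets $j<\mu$ and its targets $j\ge\mu$. Both parts inherit its point and height. Push the second part and all higher groups. Then halve $w_j$ for every $j\ge\mu$.
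4. **Interruption.** If a cutting step makes $W\le3W^0/4$, end the round at once. Restore the groups, heights and stored points to their state at the start of the round. Keep the new anchors and weights.

When the rounds stop, $y'$ is the point of the first nonempty group of height at least $M$.

**Remark 2.** Several ingredients are known.

- The functions $\psi_j$ come from level methods (Lemaréchal et al., 1995; Nesterov, 2018, §2.3), and were applied to this problem by Zhang et al. (2024).
- The descent step is an accelerated level step of the kind used by Lan (2015) and Cao et al. (2024).
- Searching a geometric grid is familiar from parameter-free optimization (Carmon and Hinder, 2022).
- The weights follow ideas from search with lies (Rivest et al., 1980) and weighted majority (Littlestone and Warmuth, 1994).
- The quantity $\Psi$ is the cost of an optimal binary search tree (Knuth, 1971).

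What we add is the averaging of anchors, which lets one cut serve many targets, and the schedule governed by $\Psi$.

## 4. Theoretical Investigations

Section 4.1 derives the convergence of the bi-level scheme from two error bounds. Section 4.2 proves these bounds for MDA, and Section 4.3 shows that they are optimal. All proofs are in the Appendix.

### 4.1 A Quantitative Proof Recipe

Let $\zeta_K,\tau_K\to0$ be nonnegative. Consider the following properties of maps $y_K:\mathcal X\to\mathcal Y$, for all large $K$.

1. **UL error property:** $\varphi_K(x)-\varphi(x)\le\zeta_K$ for all $x\in\mathcal X$.
2. **LL error property:** $f(x,y_K(x))-f^*(x)\le\tau_K$ for all $x\in\mathcal X$.

Put $Z(\tau)=\{(x,y)\in\mathcal X\times\mathcal Y:f(x,y)-f^*(x)\le\tau\}$ and $V(\tau)=\min_{Z(\tau)}F$. The next theorem is a routine quantitative form of the recipes of Liu et al. (2020, 2021).

**Theorem 1.** *Suppose both properties hold.*

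1. *The function $\varphi$ is lower semicontinuous, and $\varphi_K\to\varphi$ pointwise. If $\varphi_K(x_K)\le\inf_{\mathcal X}\varphi_K+o(1)$, then every limit point of $\{x_K\}$ minimizes $\varphi$. If this holds only with the infimum taken over the points of $\mathcal X$ within a fixed distance of $x_K$, every limit point is a local minimizer.*
2. *We have $V(\tau_K)\le\inf_{\mathcal X}\varphi_K\le\min_{\mathcal X}\varphi+\zeta_K$, and both bounds tend to $\min_{\mathcal X}\varphi$.*
3. *If $\mathcal S$ is inner semicontinuous, then $\sup_x\operatorname{dist}(y_K(x),\mathcal S(x))\to0$ and $\varphi_K\to\varphi$ uniformly.*

### 4.2 Convergence Properties of MDA

The first lemma describes the two kinds of step.

**Lemma 2.**

1. *If $y$ has height $h$ for target $j$, then after $Q$ descent steps at $j$ it has height $h+1$.*
2. *A cutting step at $j$ decreases $W$ by at least $Md^2W_j/2$.*
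3. *The product of all factors that cutting steps apply to $w_{j^*}$ during a stage is at least $e^{-M}$.*

The second is a depth bound of a classical type for optimal search trees.

**Lemma 3.** *For positive integers $g_1,\dots,g_r$, every minimizer in (7) satisfies $\max_i\lambda_i\le4\log_2(\sum_ig_i)+3$.*

Together they bound the cost of a stage.

**Proposition 1.** *A stage stops after $O(\sqrt{\ln M/\Delta}+M^2)$ oracle calls, with an absolute implied constant. The point $y'$ is well defined and satisfies $\psi_{j^*}(y')\le\Delta/4$.*

Summing over the stages gives our main result.

**Theorem 2.** *Under Assumption 1, there are an absolute constant $C$ and a threshold $K_0$ depending only on $\kappa$ such that, for all $K\ge K_0$ and $x\in\mathcal X$, MDA satisfies*

$$\varphi_K(x)-\varphi(x)\le CL_FD^2\,\frac{\ln\ln\ln K}{K^2},\qquad f(x,y_K(x))-f^*(x)\le CL_fD^2\,\frac{\ln\ln\ln K}{K^2}.$$

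*In particular, Theorem 1 applies with $\zeta_K=CL_FD^2R_K$ and $\tau_K=CL_fD^2R_K$.*

**Remark 3.** Liu et al. (2020) work with $y\in\mathbb R^m$. We read their Lipschitz condition on $F$ as holding on bounded sets, since no strongly convex function is Lipschitz on $\mathbb R^m$. Under their hypotheses, their Lemma 1 places the minimizers of $F(x,\cdot)$ over $\mathcal S(x)$, for all $x$, in one ball.

Taking this ball as $\mathcal Y$ changes neither $f^*$ nor $\varphi$, and the proof of Theorem 1(3) also applies to the unconstrained solution mapping. Both conclusions of their Theorem 2 therefore hold for MDA. The ball must be supplied as an input.

**Remark 4.** Suppose $F(x,\cdot)$ is $L_0$-Lipschitz on $\mathcal Y$, and that $\operatorname{dist}(y,\mathcal S(x))^s\le c_0(f(x,y)-f^*(x))$ on $\mathcal X\times\mathcal Y$ for some $s\ge1$. Projecting $y_K(x)$ onto $\mathcal S(x)$ gives $\varphi(x)-\varphi_K(x)\le L_0(c_0\tau_K)^{1/s}$. Hence $\sup_x|\varphi_K(x)-\varphi(x)|=O(R_K^{1/s})$. The module does not need to know $s$ or $c_0$.

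### 4.3 Optimality of the Rate

The lower bound rests on a game. A player makes requests $j_1,j_2,\dots$ among the *positions* $1,\dots,J$. A referee immediately either *rejects* request $k$ or *serves* it with a number $\delta_k>0$. A *chain* is a set of requests whose positions are nondecreasing in time. Its *weight* is the sum of its numbers $\delta_k$.

For an integer $q\ge1$, define

$$J_0=1,\quad J_{\nu+1}=J_\nu(J_\nu+1),\qquad A_\nu=2^\nu q,\quad B_\nu=(\nu+1)A_\nu,\quad N_\nu=\tfrac12(\nu+2)A_\nu.$$

**Lemma 4.** *For each $\nu\ge0$ there is a referee on $J_\nu$ positions that uses numbers in $[2^{-\nu},1]$, never rejects position $1$, and stops after serving $N_\nu$ requests. It then names a position $j^\circ$ such that:*

1. *every rejected request has position greater than $j^\circ$;*
2. *every chain of served requests has weight at most $A_\nu$;*
3. *the sum of $1/\delta_k$ over served requests with $j_k\ge j^\circ$ is at most $B_\nu$.*

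On a single position, serving $N$ requests forces $(\sum\delta_k)(\sum1/\delta_k)\ge N^2$, which corresponds to the usual rate $1/K^2$. Lemma 4 achieves $A_\nu B_\nu\le4N_\nu^2/(\nu+2)$ with doubly exponentially many positions. We encode the positions as geometric scales of the UL value, which produces the third logarithm.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma>0$ and let $K$ be sufficiently large. Let $\mathcal X$ be a point, let $\mathcal Y$ be the unit ball of $\mathbb R^{3K+3}$, and let $F(y)$ be the first coordinate of $y$. For every deterministic module making at most $K$ oracle calls, there is a convex $1$-smooth $f$ with $f^*=0$ for which the output $\hat y$ satisfies*

$$F(\hat y)-\varphi\ge K^{-\gamma}\qquad\text{or}\qquad f(\hat y)-f^*\ge c\,\frac{\ln\ln\ln K}{K^2}.$$

These instances satisfy Assumption 1 with $D=2$ and $L_F=L_f=\kappa=1$. Taking $\gamma=1$ shows that Theorem 2 is sharp up to its constant.

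## 5. Conclusions

For BLPs that are smooth and convex in the LL variable, the best worst-case accuracy of a deterministic inner module is $\Theta(\ln\ln\ln K/K^2)$. MDA attains it without LLS, strong convexity or continuity of the solution mapping.

The result concerns oracle complexity, and we report no experiments. A cutting step may need $O(\ln K)$ projections onto $\mathcal Y$ intersected with two half-spaces. MDA also branches, so $\varphi_K$ need not be differentiable, and we make no claim about its hypergradients. The lower bound does not cover randomized modules or classes with a fixed strong convexity modulus.

## Appendix

Appendix A proves the recipe, Appendix B the upper bound, and Appendix C the lower bound.

## A. Proof of Section 4.1

### A.1 Proof of Theorem 1

The function $f^*$ is continuous because $f$ is continuous and $\mathcal Y$ is compact. Hence every $Z(\tau)$ is compact.

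Suppose $(x_k,y_k)\in Z(s_k)$, where $s_k\to0$ and $x_k\to\bar x$. Every limit point of $\{y_k\}$ then lies in $\mathcal S(\bar x)$, so

$$\liminf_kF(x_k,y_k)\ge\varphi(\bar x).\tag{8}$$

(1) Taking $s_k=0$ and $F(x_k,y_k)=\varphi(x_k)$ in (8) gives lower semicontinuity. Taking $x_k=x$ and $y_k=y_k(x)$, and using the UL error property, gives $\varphi_K(x)\to\varphi(x)$.

If a subsequence of approximate minimizers tends to $\bar x$, then along it

$$\varphi(\bar x)\le\liminf\varphi_K(x_K)\le\lim\varphi_K(x)=\varphi(x)$$

for every $x\in\mathcal X$. In the local case, this holds for every $x\in\mathcal X$ whose distance to $\bar x$ is at most half the given radius.

(2) The lower bound holds because $(x,y_K(x))\in Z(\tau_K)$. For the upper bound, evaluate $\varphi_K$ at a minimizer of $\varphi$. Finally, $V(\tau_K)\le V(0)=\min\varphi$, and (8) applied to convergent subsequences of minimizers over $Z(\tau_K)$ gives $\liminf V(\tau_K)\ge\min\varphi$.

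(3) If the first claim fails, then along a subsequence $(x_K,y_K(x_K))\to(\bar x,\bar y)$ while $\operatorname{dist}(y_K(x_K),\mathcal S(x_K))$ stays bounded away from zero. But $\bar y\in\mathcal S(\bar x)$, so inner semicontinuity gives $\operatorname{dist}(\bar y,\mathcal S(x_K))\to0$, a contradiction.

Uniform continuity of $F$ on compact sets now gives $\varphi_K\ge\varphi-o(1)$ uniformly. The UL error property gives the reverse inequality. ∎

## B. Proofs of Sections 3 and 4.2

### B.1 Proof of Lemma 1

Put $t^-=F(\bar y)-\Delta$, so that $t^-\le\varphi$. If $j^*=1$, then $t_{j^*}-t^-=\Delta/4$. Otherwise $t_{j^*}-t^-=2(t_{j^*-1}-t^-)<2(\varphi-t^-)$. In both cases,

$$t_{j^*}\le2\varphi-t^-+\Delta/4=2\varphi-F(\bar y)+5\Delta/4.$$

Since $F(y')\le t_{j^*}+\Delta/4$, we get $\frac12(F(\bar y)+F(y'))\le\varphi+3\Delta/4$.

Also $f(\bar y)\le f^*+\Delta$ and $f(y')\le\hat f+\Delta/4\le f^*+\Delta/2$. The claim follows from the convexity of $F$ and $f$. ∎

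### B.2 Proof of Lemma 2

(1) Convexity and smoothness give $\ell\le\psi_j\le\ell+\frac12\|\cdot-p\|^2$. The new point $y^+$ of a descent step satisfies $\|y^+-p\|=\theta\rho(z)\le\theta d$. Since $\ell$ is convex and $\ell(P_{\mathcal C}z)\le0$,

$$\psi_j(y^+)\le(1-\theta)\psi_j(y)+\theta^2d^2/2\le(1-\theta)\psi_j(y)+\theta\Delta/8.$$

Thus $\psi_j(y^+)-\Delta/8\le(1-\theta)(\psi_j(y)-\Delta/8)$. The claim follows from $(1-\theta)^Q\le e^{-2/M}$.

(2) The function $\rho$ is convex, so $\sum_{i\le j}w_i\rho(z_i)\ge W_j\rho(z)>W_jd$. The decrease in $W$ is therefore at least

$$Md\sum_{i\le j}w_i\big(\rho(z_i)-d/2\big)\ge Md^2W_j/2.$$

(3) Only cutting steps at targets $j\ge j^*$ affect $z_{j^*}$ or apply a factor to $w_{j^*}$. In such a step $\ell(y^*)\le\psi_j(y^*)\le0$, so $y^*\in\mathcal C$. The projection inequality gives

$$\|P_{\mathcal C}z_{j^*}-y^*\|^2\le\|z_{j^*}-y^*\|^2-\rho(z_{j^*})^2.$$

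Hence the successive values $\rho_1,\rho_2,\dots$ of $\rho(z_{j^*})$ in these steps satisfy $\sum_k\rho_k^2\le1$.

We have $(\rho_k-d/2)_+\le\rho_k^2/(2d)$. Also $Md(\rho_k-d/2)_+\le1/2$, and $1-s\ge e^{-2s}$ on $[0,1/2]$. The product of the factors is therefore at least $\exp(-M\sum_k\rho_k^2)\ge e^{-M}$. ∎

### B.3 Proof of Lemma 3

Fix an index $i$. For $0\le k\le\lambda_i$, let $I_k$ be the maximal interval of indices that contains $i$ and on which $\lambda\ge k$. Write $g(I)=\sum_{l\in I}g_l$.

Suppose $k+4\le\lambda_i$. Modify $\lambda$ inside $I_k$ as follows:

- subtract $2$ on $I_{k+4}$;
- give distinct values from $\{k,k+1\}$ to the at most two indices of $I_k$ adjacent to $I_{k+4}$;
- add $2$ on the rest of $I_k$.

We check that the result is a depth vector. Two equal entries inside $I_k$ have value at least $k+2$. Either they lie in the same uniformly shifted interval and keep their separator, or an entry $k$ or $k+1$ lies between them.

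Entries inside $I_k$ remain at least $k$, while the neighbors of $I_k$ have entries below $k$. Such a neighbor separates any equal pair with exactly one member in $I_k$. It also separates any pair outside $I_k$ whose old separator was in $I_k$. All other pairs keep their separators.

The cost changes by at most $-2g(I_{k+4})+2g(I_k\setminus I_{k+4})$. Optimality forces $g(I_{k+4})\le g(I_k)/2$. Iterating gives $1\le2^{-\lfloor\lambda_i/4\rfloor}\sum_lg_l$, which proves the claim. ∎

### B.4 Proof of Proposition 1

By Lemma 2(1), each stored point has the stated height for all targets of its group. Weights stay positive and never increase. Initially $W=J\le2^M$.

*Cutting steps.* Every step of a round is taken at a target $j\ge\mu$. Before the step we have $W>3W^0/4$, so less than $W^0/4$ of weight has been lost in the round. Hence

$$W_j\ge W_\mu\ge W^0/2-W^0/4\ge W/4.$$

By Lemma 2(2), each cutting step multiplies $W$ by at most $1-Md^2/8$. Before each such step, $W>\frac34(2e)^{-M}$. Since $M\ln(4e)+\ln(4/3)\le3M$, there are at most $1+24/d^2$ cutting steps.

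*Interrupted rounds and completed sweeps.* At the start of a round, the targets $j\ge\mu$ carry more than half of the weight. A completed sweep therefore ends with $W\le3W^0/4$, as does an interrupted round. The total number of these rounds is at most

$$1+\frac{M\ln(4e)}{\ln(4/3)}\le9M.$$

*Completed merging rounds.* A completed sweep inserts one gap of size $1$ and leaves the other gaps unchanged. A completed merging round moves one unit from $g_{i+1}$ to $g_i$, and deletes $g_{i+1}$ if it becomes zero. Thus $\sum_ig_i\le9M$ throughout. By Lemma 3, all optimal depths are at most $H-1$, where $H=4\log_2(9M)+4$.

A completed sweep increases $\Psi$ by at most $H$. To see this, give the new gap a depth one larger than the previous maximum, or depth $0$ if it is the only gap.

A completed merging round decreases $\Psi$ by at least $1$, because the cost of the same vector $\lambda$ changes by $\lambda_i-\lambda_{i+1}\le-1$. If entry $i+1$ is deleted, we still have a depth vector. Indeed, a pair that it separated has common value greater than $\lambda_{i+1}>\lambda_i$, so entry $i$ also separates that pair.

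Since $\Psi$ starts at $0$ and is nonnegative, there are at most $9MH$ completed merging rounds.

*Descent steps.* Adjacent depths are distinct. In a sweeping round we therefore have $\lambda_{i_0+1}>\dots>\lambda_r$, so $r-i_0\le H$. Such a round attempts at most $H+1$ pushes.

In total, at most $9M(H+1)+9MH=O(M\ln M)$ pushes are attempted. Each contains at most $Q$ descent steps, so there are $O(\theta^{-1}\ln M+M\ln M)$ descent steps. By (5),

$$\theta^{-1}\le1+\frac4{\sqrt{\Delta\ln M}},\qquad d^{-2}\le\sqrt{\frac{\ln M}\Delta}+4M^2.$$

Adding the calls used to compute $\hat f$ and $F(\bar y)$ gives the stated bound. The numbers of rounds and steps are finite, so the stage stops.

*Correctness.* At the end, $w_{j^*}\le W<2^{-M}e^{-M}$. By Lemma 2(3), the weight $w_{j^*}$ was halved more than $M$ times.

Each halving occurred in a completed sweep that raised the height of the group containing $j^*$. That height never decreases from one round to the next, so it ends above $M$. Hence there is a first nonempty group of height at least $M$, and its least target $j$ satisfies $j\le j^*$. Its point satisfies $\psi_{j^*}(y')\le\psi_j(y')\le\Delta/4$. ∎

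### B.5 Proof of Theorem 2

Let $0<\epsilon<1$. By Lemma 1 and Proposition 1, once the stages with $\Delta>\epsilon$ have finished, the current output and all later outputs satisfy $E\le\epsilon$.

There are $O(\ln(2\kappa/\epsilon))$ such stages, and their values of $\Delta^{-1/2}$ sum to $O(\epsilon^{-1/2})$. In each of them, $M\le M_\epsilon=O(\ln\ln(16\kappa/\epsilon))$. Their total cost is therefore

$$O\Big(\sqrt{\ln M_\epsilon/\epsilon}+M_\epsilon^2\ln(2\kappa/\epsilon)\Big).$$

For $\epsilon$ below a threshold depending only on $\kappa$, this is at most $C_1\sqrt{\ln\ln\ln(1/\epsilon)/\epsilon}$, with $C_1$ absolute.

Take $\epsilon=2C_1^2R_K$. For large $K$ we have $\ln\ln\ln(1/\epsilon)\le2\ln\ln\ln K$, so the cost is at most $K$. Thus $E(y_K)\le2C_1^2R_K$. None of these bounds depends on $x$, and undoing the normalization proves the theorem. ∎

## C. Proofs of Section 4.3

### C.1 Proof of Lemma 4

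For $\nu=0$, serve $q$ requests with $\delta=1$ and name the only position.

Suppose the referee for $\nu$ is given, and write $A,B,N$ for $A_\nu,B_\nu,N_\nu$. The next parameters are

$$A_{\nu+1}=2A,\qquad B_{\nu+1}=2B+2A,\qquad N_{\nu+1}=2N+A.$$

Divide the $J_{\nu+1}$ positions into $J_\nu+1$ consecutive blocks of length $J_\nu$. We use two copies of the given referee. Requests are passed to them through nondecreasing maps of positions, so chains are mapped to chains.

*First phase.* Run the first copy with the first $J_\nu$ blocks as its positions, and serve the requests that it serves with its numbers. Call a request *spare* if it lies in the last block or if the copy rejects it. Serve the first $A$ spare requests with $\delta=1/2$, and reject any later ones.

The phase ends when the copy stops and names a block $\beta$. Every spare request so far lies above block $\beta$.

*Case 1: $A$ spare requests have been served.* Run the second copy on the positions of block $\beta$. Pass requests below this block to the copy as its lowest position, and reject requests above the block. Name the position $j^\circ$ that the second copy names.

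- Every rejected request lies above block $\beta$ or was rejected by the second copy. This gives (1).
- A chain cannot contain both a spare request and a request served by the second copy, because the former is earlier and has a larger position. Its weight is at most $A+\max\{A/2,A\}=2A$. This gives (2).
- The first copy, the spare requests and the second copy contribute at most $B$, $2A$ and $B$ to the sum in (3).

*Case 2: fewer than $A$ spare requests have been served.* No request has been rejected so far. Treat the next requests as spare, whatever their positions, until $A$ spare requests have been served. Then run the second copy on the last block, with all its numbers halved. Pass lower requests to it as its lowest position. Name the position $j^\circ$ that it names.

- Only the second copy causes rejections. This gives (1).
- A chain has weight at most $A+A/2+A/2=2A$. This gives (2).
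- The first copy served nothing in the last block, so it contributes nothing to the sum in (3). The spare requests and the second copy contribute at most $2A$ and $2B$.

In both cases exactly $2N+A$ requests are served, all numbers lie in $[2^{-\nu-1},1]$, and position $1$ is never rejected. ∎

### C.2 Proof of Theorem 3

We use a resisting oracle (Nemirovski and Yudin, 1983) built from a smoothed maximum of affine functions, as in Guzmán and Nemirovski (2015). The referee chooses the offsets and slopes. We may assume that $\gamma\le1/4$ and that the module makes exactly $K$ calls.

*Step 1: parameters.* Let $\nu$ be the largest integer with $2^{2^\nu}\le\sqrt{\ln K}$. For large $K$ we have $\nu+2\ge\ln\ln\ln K$. Induction gives $J_\nu+1\le2^{2^\nu}$, so $J:=J_\nu\le\sqrt{\ln K}$.

Choose the least $q$ with $N:=N_\nu\ge2K$. For large $K$ we have $N\le3K$. Put

$$A=A_\nu=\frac{2N}{\nu+2},\qquad\Lambda=512A^2N,\qquad T_j=(8J)^{j-J},\qquad c_j(t)=-A\Big(\frac jJ+\frac t{T_j}\Big).$$

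Since $J\ln(8J)=o(\ln K)$, for large $K$ we have

$$T_1\ge2K^{-\gamma},\qquad\frac{A^2}{\Lambda T_1^2}=\frac1{512NT_1^2}\le2^{-\nu-1}.\tag{9}$$

For a finite convex function $\Gamma$, define

$$\mathcal M\Gamma(y)=\min_{y'}\Big\{\Gamma(y')/\Lambda+\tfrac12\|y'-y\|^2\Big\}.$$

This Moreau envelope is convex and $1$-smooth. Its gradient at $y$ is $y-y'$, where $y'$ is the unique minimizer.

*Step 2: the oracle.* Write $y=(t,u)\in\mathbb R\times\mathbb R^{3K+2}$, so that $F(y)=t$. At the $s$-th query $(t,u)$, let $j$ maximize $c_j(t)$ over $1\le j\le J$. Submit the two requests

$$j_{2s-1}=\max\{j-1,1\},\qquad j_{2s}=j.$$

A served request $k$ receives the referee's number $\delta_k$. For a rejected request, set $\delta_k=1$.

Let $a_k$ be the largest weight of a chain among the requests before $k$, served or not, whose positions are at most $j_k$. The empty chain has weight $0$. Appending request $k$ to such a chain shows that

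$$k<k'\ \text{ and }\ j_k\le j_{k'}\quad\Longrightarrow\quad a_{k'}\ge a_k+\delta_k.\tag{10}$$

For each request $k$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to the $u$-parts of all queries so far, including the current one. Define

$$\ell_k(t,u)=4A+c_{j_k}(t)-a_k-\sqrt{\Lambda\delta_k/2}\,\langle v_k,u\rangle.$$

Answer query $s$ with the value and gradient of $\mathcal M\Gamma_s$, where $\Gamma_s=\max\{0,\ell_1,\dots,\ell_{2s}\}$.

After the module outputs $\hat y=(\hat t,\hat u)$, send dummy requests at position $1$ until the referee stops and names $j^\circ$. Then discard the dummy requests.

Add a final index $2K+1$ with $j_{2K+1}=j^\circ$ and $\delta_{2K+1}=1$. Define $a_{2K+1}$, $v_{2K+1}$ and $\ell_{2K+1}$ as before, with $v_{2K+1}$ also orthogonal to $\hat u$. There are at most $3K+1$ orthogonality conditions, so this is possible. Set

$$\Gamma=\max\{0,\ell_1,\dots,\ell_{2K+1}\},\qquad f=\mathcal M\Gamma.$$

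All requests at positions at most $j^\circ$ were served, and $B_\nu\le2N$. Lemma 4 therefore gives

$$a_{2K+1}\le A,\qquad\sum_{k:\,j_k\ge j^\circ}\frac1{\delta_k}\le B_\nu+2K+1\le4N.\tag{11}$$

*Step 3: the answers agree with $f$.* Consider query $s$ at $y=(t,u)$, with maximizing index $j$. Let $y'=(t',u')$ be the minimizer defining $\mathcal M\Gamma_s(y)$. Its optimality condition is

$$\Lambda(y-y')=\sum_{k\le2s}\pi_k\nabla\ell_k,\qquad\pi_k\ge0,\quad\sum_k\pi_k\le1.$$

It follows that

$$t\le t'\le t+\frac A{\Lambda T_1},\qquad u'=u+\sum_{k\le2s}\pi_k\sqrt{\frac{\delta_k}{2\Lambda}}\,v_k.$$

For $k\in\{2s-1,2s\}$ we have $v_k\perp u$. Moving from $u$ to $u'$ lowers $\ell_k$ by at most $\delta_k/2$. By (9), so does moving from $t$ to $t'$. Hence

$$\ell_k(y')\ge4A+c_{j_k}(t)-a_k-\delta_k.$$

For $k'>2s$ we have $v_{k'}\perp u'$, and each $c_i$ is decreasing. Hence

$$\ell_{k'}(y')\le4A+c_{j_{k'}}(t)-a_{k'}.$$

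There are three cases.

- If $j_{k'}\ge j$, the choice of $j$ and (10) give $\ell_{k'}(y')\le\ell_{2s}(y')$.
- If $j_{k'}=j-1$, then (10) gives $\ell_{k'}(y')\le\ell_{2s-1}(y')$.
- If $j_{k'}\le j-2$, then $c_j(t)\ge c_{j-1}(t)$ implies $t\ge T_{j-1}/J\ge8T_{j_{k'}}$. Hence $\ell_{k'}(y')<0$.

Thus $\Gamma(y')=\Gamma_s(y')$. Since $\Gamma\ge\Gamma_s$ everywhere, $y'$ is also the minimizer defining $\mathcal M\Gamma(y)$. The value and gradient of $f$ at $y$ therefore equal the answer given. As the module is deterministic, it outputs $\hat y$ when run on $f$.

*Step 4: a good LL solution.* Let

$$t^\circ=\frac{T_{j^\circ}}{2J},\qquad u^\circ=\sum_{k:\,j_k\ge j^\circ}\frac{4A}{\sqrt{\Lambda\delta_k/2}}\,v_k.$$

By (11), $\|u^\circ\|^2\le128A^2N/\Lambda=1/4$. Also $0<t^\circ\le1/2$. Thus $y^\circ=(t^\circ,u^\circ)$ lies in $\mathcal Y$.

If $j_k\ge j^\circ$, the last term of $\ell_k(y^\circ)$ cancels $4A$, so $\ell_k(y^\circ)\le0$. If $j_k<j^\circ$, then $v_k\perp u^\circ$ and $t^\circ\ge4T_{j_k}$, so again $\ell_k(y^\circ)\le0$.

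Hence $\Gamma(y^\circ)=0$. Since $f\ge0$, we obtain $f(y^\circ)=f^*=0$ and $\varphi\le t^\circ\le T_{j^\circ}/2$.

*Step 5: the error of the output.* If $\hat t\ge T_{j^\circ}$, then (9) gives

$$F(\hat y)-\varphi\ge T_1/2\ge K^{-\gamma}.$$

Otherwise $c_{j^\circ}(\hat t)\ge-2A$. With (11) and $v_{2K+1}\perp\hat u$, this gives $\ell_{2K+1}(\hat y)\ge A$. Using $\Gamma\ge\ell_{2K+1}$, (9) and $A\ge1$, we get

$$\Lambda f(\hat y)\ge\ell_{2K+1}(\hat y)-\frac{\|\nabla\ell_{2K+1}\|^2}{2\Lambda}\ge A-\frac{A^2}{2\Lambda T_1^2}-\frac14\ge\frac A2.$$

Therefore

$$f(\hat y)-f^*\ge\frac1{1024AN}=\frac{\nu+2}{2048N^2}\ge\frac{\ln\ln\ln K}{18432\,K^2}.\qquad∎$$
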